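# Anchored DML: Two Learned Controls Make Tuning Harmless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a learned representation changes both the debiased machine learning (DML) estimate and the parameter that it estimates. We show that two additional controls, which we call anchors, remove both changes. Once the anchors are included, the targets of $M$ representations with $q$ features each agree to order $(\log M+q\log n)/n$. The bound needs no sparsity, no convergence of the tuning, and no assumption that any representation approximates the outcome regression or the balancing weight. When $\log M+q\log n=o(\sqrt n)$, the analyst may tune on the inference sample by any rule that does not worsen the fit, and one DML interval with the usual critical value covers all $M$ targets at once. The interval inherits the smallest bias bound in the library, and the order $\sqrt n$ for $\log M$ cannot be raised. For least squares the agreement holds in every bounded data set. For all $s$-subsets of $p$ well-conditioned controls, the anchors can be computed in polynomial time.

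## 1. Introduction

Take a vacancy posted on a job board. An economist wants the effect of advertising remote work on whether the vacancy is filled, and must hold fixed the seniority, tasks, and tone that the text conveys. She has a language model answer ten questions about each posting and uses the answers as controls. From a thousand sensible questions there are more than $10^{23}$ ways to choose ten. Each choice gives its own estimate of its own parameter, and a referee can always request another. Does the answer have to depend on the choice?

Let $Y$ be the outcome, $D$ the treatment, and $Z$ the rich object, and let $\phi$ index a representation of $Z$. DML [2] with that representation estimates a parameter $\theta_\phi$. Aradillas Fernández et al. [1], building on [3], relate it to the full-information parameter $\theta^\star$ by
$$
\theta^\star-\theta_\phi=\mathrm E[(g^\star-g_\phi)(\alpha^\star-\alpha_\phi)],\tag{1}
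$$
where $g$ denotes outcome regressions and $\alpha$ Riesz representers. They observe that $\theta_\phi$ drifts at first order when $\phi$ is tuned, and they give three approaches to inference. The first assumes that the learners converge to projections on the span of all reachable representations. The second assumes that the tuned scores converge, and follows the moving target. The third tunes on separate data and then stops. All three impose rates on the fitted functions.

We show that the drift can be removed. From a pilot sample of size $n_0$ we build two regressors, an outcome forecast $g_A$ and a balancing weight $\alpha_A$. Let $\theta_A$ be their own DML target, and let $\theta_\phi^+$ be the target when they are used together with representation $\phi$. For any library of $M$ representations with $q$ features each, whose features are at worst polynomially ill-conditioned,
$$
\max_\phi|\theta_\phi^+-\theta_A|=O_{\mathrm P}\Big(\frac{\log M+q\log n}{n_0}\Big).\tag{2}
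$$
Neither $g_A$ nor $\alpha_A$ needs to be consistent.

The reason is the product in (1). Adding $\phi$ moves the target by the inner product of what it explains of two errors, $g^\star-g_A$ and $\alpha^\star-\alpha_A$. We arrange that no representation explains more of either error than sampling noise would, even in combination with the anchors themselves. The drift is then the square of a sampling error. This answers four questions.

1. *Can tuning on the inference sample move the estimate?* Beyond second order, only by worsening the training loss. This holds for nonlinear heads, and for an analyst who watches the estimate while tuning (Theorem 1).
2. *What does the search cost?* Asymptotically nothing, if its complexity is $o(\sqrt n)$. The pilot can be a vanishing share of the data, and the ordinary interval covers every $\theta_\phi^+$ simultaneously (Theorems 2 and 3). The order $\sqrt n$ is sharp (Proposition 1).
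3. *What do we learn about $\theta^\star$?* The interval covers it if some member of the library preserves either nuisance. A sensitivity analysis is valid if its bounds hold for some members. The analyst need not know which (Corollary 1).
4. *Is the agreement only asymptotic?* No. For least squares it is a deterministic inequality, with no sampling model and no pilot (Theorems 4 and 5).

Proofs are in the appendices.

### Related work

Sensitivity to the choice of controls is an old concern [4]. Simultaneous post-selection inference [5] gives each specification its own target and raises the critical value, in general to order $\sqrt{\log M}$. The max-$t$ interval of [1] is of this kind. Post-double-selection [6] tolerates arbitrary extra controls under approximate sparsity, because its fitted nuisances are close to the truth. We obtain that tolerance when they are far from it. Ghosh and Rothenhäusler [7] make several adjustment sets agree by reweighting the population, whereas we keep the population fixed. Vafa, Athey, and Blei [8] treat fine-tuned representations under rate and convergence conditions. Chernozhukov and Shi [9] correct the bias of DML along learned directions.

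The closest rate results are those of Gu et al. [10] and Gu [11]. For a black-box class, they reduce the error for $\theta^\star$ to an approximation term plus the square of the stochastic error. Our bias bound (9) has the form found in [11], and their balancing inequalities resemble our Lemma 1. Their results bound the distance from one estimator to $\theta^\star$. Ours make all specifications agree with one another, and give asymptotically exact inference for their common target however large that distance is.

The construction uses defensive forecasting [12, 13, 14], Hart's minimax proof of calibration [15], and the online-to-batch conversion of [16]. The property it delivers is a variance-sensitive form of multicalibration [17]. That one such predictor can serve many later analyses is the theme of [18, 19]. Section 5 also uses the Gaussian mixture bound of [20]. These tools are not ours. To our knowledge, the second-order bound on target drift and its consequences for tuning and specification search are new.

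### Notation

In Sections 2–4 the data are $n$ i.i.d. copies of $O=(Y,D,Z)$, split into a pilot $\mathcal S_0$ and an inference sample $\mathcal S_1$ of sizes $n_0\le n_1$. We write $P$ for the expectation over a new observation and its auxiliary random draws, with the pilot stage held fixed. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and $\mathbb P_1$ is the average over $\mathcal S_1$. For vectors and matrices, $x\cdot y$ and $|x|$ are the entrywise inner product and norm. Constants $C$ depend only on the bounds $\kappa$ and $B$ below, unless stated otherwise.

## 2. Setup

We work with the varying-coefficient heads used in the application of [1].

### 2.1 Full information

Fix a vector of treatment terms $b(d)\in\mathbb R^k$ and a contrast $\mu(z)\in\mathbb R^k$. A *head* and its functional are
$$
h=b(D)^\top u_h,\qquad m(O,h)=\mu(Z)^\top u_h .
$$
The coefficient $u_h$ is a function of $Z$ and possibly of random draws independent of $O$. Put $|h|_\infty:=\sup|u_h|$.

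**Assumption 1** (Boundedness and overlap). $|Y|$, $|b(D)|$, and $|\mu(Z)|$ are at most one, and $\Sigma^\star(Z):=\mathrm E[b(D)b(D)^\top\mid Z]\succeq\kappa I$ for a known $\kappa\in(0,1]$.

With $c^\star(Z):=\mathrm E[b(D)Y\mid Z]$, set
$$
g^\star:=b^\top(\Sigma^\star)^{-1}c^\star,\qquad \alpha^\star:=b^\top(\Sigma^\star)^{-1}\mu,\qquad\theta^\star:=Pm(O,g^\star).
$$

**Examples.** Up to scaling, $b(d)=(1-d,d)$ and $\mu=(-1,1)$ give the average treatment effect of a binary treatment, with an unrestricted regression $g^\star$. For a continuous treatment, $b(d)=(1,d)$ and $\mu=(0,1)$ give the average within-$Z$ least-squares slope.

Conditioning on $Z$ and the random draws shows that every square-integrable head satisfies
$$
P[hY]=\langle h,g^\star\rangle,\qquad Pm(O,h)=\langle h,\alpha^\star\rangle,\qquad \kappa P|u_h|^2\le Ph^2.\tag{3}
$$
Hence the score $\psi(g,\alpha):=m(O,g)+\alpha(Y-g)$ obeys
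$$
\theta^\star-P\psi(g,\alpha)=\langle g^\star-g,\ \alpha^\star-\alpha\rangle.\tag{4}
$$
For $Q\in\{P,\mathbb P_1\}$, the joint loss is the prediction risk plus the Riesz loss,
$$
\mathcal J_Q(g,\alpha):=Q(Y-g)^2+Q[\alpha^2-2m(O,\alpha)].
$$

### 2.2 Forecasts, libraries, and head classes

A *forecast* $A=(\Sigma,c)$ is a guess, made from $Z$ and a random draw, of the moments $T:=(bb^\top,bY)$. It lies in the compact convex set
$$
\mathcal A:=\{(\Sigma,c):\ \Sigma=\Sigma^\top\succeq\kappa I,\ |\Sigma|\le1,\ |c|\le1\},
$$
which contains $\mathrm E[T\mid Z]$. A forecast defines the two *anchors* and their target,
$$
g_A:=b^\top\Sigma^{-1}c,\qquad\alpha_A:=b^\top\Sigma^{-1}\mu,\qquad\theta_A:=P\psi(g_A,\alpha_A).
$$

The analyst declares two collections in advance. They may depend on independent data, so an encoder that was pretrained or fine-tuned elsewhere counts as one fixed function, whatever its size.

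**The library.** There are $M$ representations. Each $\phi$ supplies $q\le n$ heads $h_{\phi1},\dots,h_{\phi q}$, functions of $(D,Z)$ with $|h_{\phi j}|_\infty\le1$, which span a space $\mathcal H_\phi$. As in [1, Section 5.1], $g_\phi$ and $\alpha_\phi$ are the projections of $g^\star$ and $\alpha^\star$ on $\mathcal H_\phi$, and $\theta_\phi:=Pm(O,g_\phi)$. Let $\lambda\in(0,1]$ be a lower bound on the nonzero eigenvalues of the $M$ Gram matrices. It need not be known. The complexity of the library is
$$
\Lambda:=\log(eM)+q\log(n/\lambda).
$$
The *anchored* version of $\phi$ adds the two anchors as regressors:
$$
\mathcal H_\phi^+:=\mathcal H_\phi+\operatorname{span}\{g_A+\zeta_1b_1(D)/n,\ \ \alpha_A+\zeta_2b_1(D)/n\}.
$$
Here $b_1$ is the first coordinate of $b$, and $\zeta_1,\zeta_2$ are random signs independent of each other and of everything else. They act as a vanishing ridge penalty, in case an anchor is almost collinear with $\mathcal H_\phi$. Define $g_\phi^+$, $\alpha_\phi^+$, and $\theta_\phi^+$ by projection on $\mathcal H_\phi^+$.

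**The head class.** Tuning returns heads from a class $\mathcal N$ with $|h|_\infty\le B$, where $B\ge1/\kappa$. Their coefficients are arbitrary measurable functions of $(A,Z)$, so a network may take the anchors as inputs. With $N(\epsilon)$ the covering number of $\mathcal N$ in $|\cdot|_\infty$, put
$$
r(n):=\inf_{0<\epsilon\le1}\Big\{\epsilon^2+\frac{\log 2N(\epsilon)}{n}+\frac1{\sqrt n}\int_0^\epsilon\sqrt{\log 2N(t)}\,dt\Big\}.
$$
For a finite class, $r(n)\le\log(2|\mathcal N|)/n$. For $M$ encoders with heads that are Lipschitz in $q$ bounded parameters, $r(n)=O\{(\log M+q\log n)/n\}$. For a fixed class with a finite entropy integral, $r(n)=o(n^{-1/2})$.

## 3. Anchors

We choose the forecast so that no head can profit by betting against it.

### 3.1 The construction

Each head $h$ has two residuals,
$$
R_Y(h):=h\,(Y-g_A),\qquad R_\alpha(h):=m(O,h)-\alpha_Ah .
$$
By (3), their means are $\langle h,g^\star-g_A\rangle$ and $\langle h,\alpha^\star-\alpha_A\rangle$. Both are linear in the forecast error, $R(h)=F_{R,h}(A,Z)\cdot(T-A)$, with
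$$
F_{R_Y,h}:=\big(-u_h(\Sigma^{-1}c)^\top,\ u_h\big),\qquad F_{R_\alpha,h}:=\big(-u_h(\Sigma^{-1}\mu)^\top,\ 0\big).\tag{5}
$$

The construction uses a countable list of heads, called *tests*, with positive weights $w_h$ that sum to at most one. Appendix B gives the list. It discretizes the differences between members of $\mathcal N$ and the anchors, and the linear combinations of each representation with the anchors.

**Definition 1** (Anchoring). Open an account $j=(h,R,\pm)$ for every test, residual, and sign. Give it capital $w_j:=w_h/4$ and the bet $F_j:=\pm\eta F_{R,h}$, where $\eta:=\kappa^3/(256B)$. For the pilot observations $t=1,\dots,n_0$:

1. Let $\bar F_t$ be the average of the bets, weighted by current capital.
2. For each $z$, let $\nu_t(\cdot\mid z)$ be the distribution on a fixed finite $(1/n_0)$-net of $\mathcal A$ that minimizes
$$\max_{y\in\mathcal A}\ \sum_a\nu(a)\,\bar F_t(a,z)\cdot(y-a),$$
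with ties broken by least Euclidean norm.
3. Draw $A_t\sim\nu_t(\cdot\mid Z_t)$, and multiply the capital of account $j$ by $1+F_j(A_t,Z_t)\cdot(T_t-A_t)$.

The forecast for any further object $Z$ is a fresh draw from $n_0^{-1}\sum_t\nu_t(\cdot\mid Z)$.

The forecast for a unit never uses that unit's treatment or outcome. Like a fold assignment, it is drawn once and then kept.

### 3.2 Tuning and the estimate

**Theorem 1** (Tuning does not move the estimate). *Under Assumption 1, with probability at least $1-\delta$, for both $Q\in\{P,\mathbb P_1\}$ and all $g,\alpha\in\mathcal N$,*
$$
|Q\psi(g,\alpha)-Q\psi(g_A,\alpha_A)|\le\tfrac32\{\mathcal J_Q(g,\alpha)-\mathcal J_Q(g_A,\alpha_A)\}+C\,r(n_0)\log(e/\delta).\tag{6}
$$

In [1, Section 5.3], the excess joint loss over the unknown pair $(g^\star,\alpha^\star)$ bounds the bias. In (6) the anchors take the place of that pair, and for $Q=\mathbb P_1$ the excess loss is observed. Any descent method that starts at the anchors and stays in $\mathcal N$ makes the first term nonpositive. It may stop early, reach a local minimum, or choose among near-ties in order to enlarge the estimate.

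### 3.3 Tuning and the target

**Theorem 2** (No target drift). *Under Assumption 1, let $\omega:=\Lambda\log(e/\delta)/n_0$. With probability at least $1-\delta$,*
$$
\max_\phi|\theta_\phi^+-\theta_A|\le C\omega.\tag{7}
$$
*On the same event,*
$$
\|g^\star-g_A\|^2\le\min_\phi\|g^\star-g_\phi\|^2+C\omega,\qquad\|\alpha^\star-\alpha_A\|^2\le\min_\phi\|\alpha^\star-\alpha_\phi\|^2+C\omega,\tag{8}
$$
$$
|\theta^\star-\theta_A|\le\min_\phi\|g^\star-g_\phi\|\,\|\alpha^\star-\alpha_\phi\|+C\omega.\tag{9}
$$

Aggregation methods give bounds like (8), but (8) does not imply (7). Suppose that both nuisances load equally on five orthogonal features, and that each feature is one member of the library. Star aggregation uses at most two members per nuisance. Adding a member that it left out then moves the target by a constant.

## 4. Inference after tuning

When the second-order terms are $o(n^{-1/2})$, one interval serves the whole library.

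### 4.1 A common interval

Let $\hat g,\hat\alpha\in\mathcal N$ be any functions of all the data and forecasts. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of $\psi(\hat g,\hat\alpha)$ over $\mathcal S_1$, with no cross-fitting, and set
$$\mathrm{CI}:=[\hat\theta\pm z_{1-\gamma/2}\hat\sigma/\sqrt{n_1}].$$
The law, the library, and the head class may change with $n$, while $\kappa$ and $B$ stay fixed.

**Theorem 3** (DML after tuning on the inference sample). *Suppose Assumption 1 holds, $\operatorname{Var}(Y\mid D,Z)\ge\kappa$, $P|\mu|^2\ge\kappa$, and*
$$
r(n_0)+\Lambda/n_0=o(n^{-1/2}),\qquad\mathcal J_{\mathbb P_1}(\hat g,\hat\alpha)\le\mathcal J_{\mathbb P_1}(g_A,\alpha_A)+o_{\mathrm P}(n^{-1/2}).\tag{10}
$$
*Then $\sqrt{n_1}(\hat\theta-\theta_A)/\hat\sigma\Rightarrow N(0,1)$, and*
$$
\Pr\{\theta_\phi^+\in\mathrm{CI}\ \text{ for every }\phi\}\to1-\gamma .
$$

The first condition in (10) limits the size of the search, and the second compares two training losses. Neither mentions $g^\star$ or $\alpha^\star$.

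The pilot can be small. Suppose $e_n:=\sqrt n\{r(n)+\Lambda/n\}\to0$. Since $r(n_0)\le(n/n_0)r(n)$, the choice $n_0=\lceil n\sqrt{e_n}\rceil$ satisfies the first condition, and $n_1/n\to1$.

**Table 1.** Anchoring and the three approaches of [1].

| | Condition on the fitted functions | Selection on the inference sample | Target |
|---|---|---|---|
| Approach 1 | Product rate toward the span of the menu | Pooled aggregation weights | That of the span |
| Approach 2 | Product rate and convergent scores | Fixed $M$; max-$t$ unless one recipe dominates | Moves with the selection |
| Approach 3 | Product rate on the frozen union | None | That of the frozen union |
| Anchoring | Training loss no worse than the anchors' | Any rule in a class of complexity $o(\sqrt n)$ | Common to the anchored library |

### 4.2 The full-information target

The sensitivity parameters of [1, 3] are
$$C_Y^2(\phi):=\frac{\|g^\star-g_\phi\|^2}{P(Y-g_\phi)^2},\qquad C_D^2(\phi):=\frac{\|\alpha^\star-\alpha_\phi\|^2}{\|\alpha_\phi\|^2}.$$
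Fix bounds $\bar C_Y\in(0,1]$ and $\bar C_D>0$, and put
$$
\hat\theta^\pm:=\hat\theta\pm\bar C_Y\bar C_D\big\{\mathbb P_1(Y-\hat g)^2\cdot\mathbb P_1[2m(O,\hat\alpha)-\hat\alpha^2]\big\}^{1/2}.
$$
Each endpoint is a function of three sample means. Let $\hat s_\pm/\sqrt{n_1}$ be its delta-method standard error, computed as if $\hat g$ and $\hat\alpha$ were fixed.

**Corollary 1** (The best member determines the bias). *Suppose the conditions of Theorem 3 hold.*

*(i) If $\sqrt n\min_\phi\|g^\star-g_\phi\|\|\alpha^\star-\alpha_\phi\|\to0$, then $\Pr\{\theta^\star\in\mathrm{CI}\}\to1-\gamma$. If also both minima in (8) tend to zero and $n_0=o(n)$, then $\hat\theta$ is asymptotically linear with the efficient influence function $\psi(g^\star,\alpha^\star)-\theta^\star$.*

*(ii) Suppose $C_Y(\phi)\le\bar C_Y$ for some $\phi$, $C_D(\phi')\le\bar C_D$ for some $\phi'$, and $\hat s_\pm$ are bounded away from zero with probability tending to one. Then each of the events*
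$$\theta^\star<\hat\theta^--z_{1-\gamma}\hat s_-/\sqrt{n_1},\qquad\theta^\star>\hat\theta^++z_{1-\gamma}\hat s_+/\sqrt{n_1}$$
*has probability at most $\gamma+o(1)$.*

In particular, the interval covers $\theta^\star$ when one unknown member of the library preserves one nuisance and the other nuisance is arbitrary.

### 4.3 Sharpness

No other choice of controls can handle a library of larger order.

**Proposition 1** (The order $\log M/n$ is necessary). *For all $M$ and $n$ there are a library with $q=3$ and laws $P_0,\dots,P_M$, satisfying Assumption 1 and the two lower bounds of Theorem 3 with $\kappa=\lambda=1/4$, with the following property. Suppose a procedure enlarges each $\mathcal H_\phi$ by any data-dependent heads, and reports an interval that covers all the enlarged targets with probability at least $1-\gamma$ under each law. Then under $P_0$ the interval has length at least*
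$$\min\{1/16,\ (\log M)/(4n)\}$$
*with probability at least $1-2\gamma-M^{-1/4}/2$.*

A common interval of root-$n$ length is therefore impossible once $\log M/\sqrt n\to\infty$. The proof is a mixture argument of the kind used for sparse regression in [21].

## 5. Least squares in an arbitrary data set

For a regression coefficient, anchoring needs neither randomness nor a pilot.

### 5.1 A deterministic bound

Let $V=[Y,D]\in[0,1]^{n\times2}$ be any data. Let the library consist of any $M$ matrices $X_\phi\in\mathbb R^{n\times q}$. We call $A\in[0,1]^{n\times2}$ *sequential* if its $i$th row is computed from the library and the first $i-1$ rows of $V$. This rules out the useless choice $A=V$.

Regress $Y$ on $D$, the two columns of $A$, and $X_\phi$, with a unit ridge penalty on the two anchor coefficients:
$$
\min_{\theta,v,\beta}\ |Y-\theta D-Av-X_\phi\beta|^2+|v|^2 .
$$
The penalty amounts to appending two rows, equal to $I_2$ in the columns of $A$ and zero elsewhere. In the appended data, let $G^\phi$ be the $2\times2$ cross-product matrix of the residuals of $V$ on $[A,X_\phi]$. The coefficient on $D$ is $\hat\theta_\phi=G^\phi_{12}/G^\phi_{22}$. Put
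$$G:=(V-A)^\top(V-A)+I_2,\qquad\hat\theta_A:=G_{12}/G_{22}.$$
Apart from the term $I_2$, this is the DML estimate for the partially linear model, with nuisances fitted on earlier observations.

**Theorem 4** (All specifications agree). *There is a deterministic sequential rule such that, for every $V$ and every $\phi$, each entry of $G-G^\phi$ is at most*
$$
\Lambda_0:=2\log M+(q+2)\log(2n+2)+6
$$
*in absolute value. Hence, whenever $G_{22}>\Lambda_0$,*
$$
\max_\phi|\hat\theta_\phi-\hat\theta_A|\le\frac{(1+|\hat\theta_A|)\,\Lambda_0}{G_{22}-\Lambda_0}.\tag{11}
$$

If the residual variation $G_{22}$ of the treatment is of order $n$, the extreme bounds of [4] have width $O(\Lambda_0/n)$. The classical standard error is also a function of $G^\phi$, so it is stable too. The theorem places no condition on the control matrices.

### 5.2 Polynomial time

The rule behind Theorem 4 keeps track of every member of the library. For subsets of columns of one matrix $X\in[-1,1]^{n\times p}$, this can be avoided.

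Split the rows into consecutive blocks $I_0,\dots,I_K$ of sizes $N_l:=2^lN_0$, where the last block may be shorter. Let $X_{(l)}$ be the rows of $X$ in $I_l$.

**Assumption 2** (Sparse eigenvalues). For some $\kappa\in(0,1]$, every $l<K$, and every $\beta$ with at most $s':=s+16s\kappa^{-1}\log(n+1)$ nonzero entries,
$$
|X_{(l)}\beta|^2\ge\kappa N_l|\beta|^2,\qquad|X_{(l+1)}\beta|^2\le\kappa^{-1}N_l|\beta|^2 .
$$

The assumption restricts only the controls. For i.i.d. sub-Gaussian rows with a well-conditioned second-moment matrix, it holds with high probability once $N_0$ is a large multiple of $s'\log p$.

**Theorem 5** (All sparse specifications agree). *Under Assumption 2, there is a deterministic sequential rule, using a number of real operations polynomial in $n$ and $p$, for which Theorem 4 holds over all sets of $s$ columns of $X$, with*
$$\Lambda_0=C\{N_0+s\log^2n\,\log(np)\}.$$

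Neither $Y$ nor $D$ needs to have a sparse regression on $X$.

## 6. Conclusion

With two suitably chosen controls, every representation in a library of complexity $o(\sqrt n)$ has the same target to first order, and tuning that does not worsen the fit leaves the estimate unchanged. The analyst can declare the library, compute the anchors, tune, and report the usual interval.

Three limits remain. The common target depends on the pilot sample and its random draws, so the anchors must be computed once. The general construction is not computationally efficient for large classes. Finally, agreement can be produced in any data set, however confounded. It shows that the library has nothing more to add, and what the library misses still calls for a sensitivity analysis.

## Appendix A. The forecast

This appendix shows that every test has a small residual mean, relative to its own size. We use throughout that $|g_A|_\infty,|\alpha_A|_\infty\le1/\kappa$, so that
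$$
|R(h)|\le(2/\kappa)|u_h|,\qquad|F_{R,h}|\le(2/\kappa)|u_h|.\tag{12}
$$

**Lemma 1** (Residual bounds). *Suppose every test has $|h|_\infty\le2B$, and put $\omega_h:=\log(e/w_h)\log(e/\delta)/n_0$. With probability at least $1-\delta$, for every test $h$, both residuals $R$, and both $Q\in\{P,\mathbb P_1\}$,*
$$
|QR(h)|\le\tfrac18Qh^2+C\omega_h,\qquad Q|u_h|^2\le C(Qh^2+\omega_h).
$$

*Proof.* Write $\xi_{jt}:=F_j(A_t,Z_t)\cdot(T_t-A_t)$. We have $|F_j|\le1/6$ and $|T_t-A_t|\le3$, so $|\xi_{jt}|\le1/2$. Let $\mathrm E_{t-1}$ condition on the first $t-1$ rounds.

*Step 1: total capital stays bounded.* The objective in Definition 1 is affine in each of $\nu$ and $y$, and both range over compact convex sets. For each $y$, the point mass at the nearest point of the net makes it at most $1/n_0$. By the minimax theorem, $\nu_t(\cdot\mid z)$ makes it at most $1/n_0$ for all $y$ at once, including $y=\mathrm E[T\mid Z=z]$.

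Total capital evolves as $W_t=W_{t-1}\{1+\bar F_t(A_t,Z_t)\cdot(T_t-A_t)\}$. Given $Z_t$ and the past, $A_t$ is independent of $T_t$. Hence $\mathrm E_{t-1}W_t\le(1+1/n_0)W_{t-1}$, and $\mathrm EW_{n_0}\le e$. By Markov's inequality, with probability at least $1-\delta/4$, for all $j$,
$$
\sum_t\log(1+\xi_{jt})\le\log\frac{4e}{\delta w_j}.
$$

*Step 2: population means.* The variable
$$\sum_jw_j\prod_t\frac{(1+\xi_{jt})^{-1}}{\mathrm E_{t-1}(1+\xi_{jt})^{-1}}$$
has mean at most one. So with probability at least $1-\delta/4$, for all $j$,
$$
-\sum_t\log\mathrm E_{t-1}(1+\xi_{jt})^{-1}\le\sum_t\log(1+\xi_{jt})+\log\frac4{\delta w_j}.
$$
Now $-\log x\ge1-x$, and $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $|\xi|\le1/2$. Together with Step 1, this gives
$$
\sum_t\mathrm E_{t-1}(\xi_{jt}-2\xi_{jt}^2)\le2\log\frac{4e}{\delta w_j}.
$$
The final forecast is the uniform mixture of the $\nu_t$. The left side therefore equals $n_0P[\pm\eta R(h)-2\eta^2R(h)^2]$. By (12) and (3), $PR(h)^2\le4\kappa^{-3}Ph^2$. Since $8\eta\kappa^{-3}\le1/32$,
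$$
|PR(h)|\le\tfrac1{32}Ph^2+C\omega_h.\tag{13}
$$
With (3), this proves both claims for $Q=P$.

*Step 3: sample means.* Given the pilot stage, the pairs $(O_i,A_i)$ in $\mathcal S_1$ are i.i.d. Each of $R_Y(h)$, $R_\alpha(h)$, $h^2$, and $|u_h|^2$ is bounded by $C$ and has second moment at most $CPh^2$. Apply Bernstein's inequality to each at level $\delta w_h/8$, and use $n_1\ge n_0$. With probability at least $1-\delta/2$, for all tests, each of the four sample means is within
$$C\sqrt{\omega_hPh^2}+C\omega_h\le\tfrac1{32}Ph^2+C\omega_h$$
of its expectation. Thus $Ph^2\le2\mathbb P_1h^2+C\omega_h$, and (13) gives
$$|\mathbb P_1R(h)|\le\tfrac1{16}Ph^2+C\omega_h\le\tfrac18\mathbb P_1h^2+C\omega_h.$$
The bound on $\mathbb P_1|u_h|^2$ follows in the same way from (3). ∎

## Appendix B. Estimates and targets

### B.1 The tests

Choose $\epsilon$ that attains $r(n_0)$ within a factor of two. For $j\ge0$, let $\epsilon_j:=2^{-j}\epsilon$, and let $\pi_jh$ be a nearest point to $h\in\mathcal N$ in a minimal $\epsilon_j$-net contained in $\mathcal N$. There are three groups of tests.

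(a) The heads $\pi_0h-g_A$ and $\pi_0h-\alpha_A$, each with weight $1/\{6N(\epsilon)\}$.

(b) For $j\ge1$, the heads $t_j(\pi_jh-\pi_{j-1}h)/(3\epsilon_j)$, each with weight $e^{-\ell_j}/3$. Here $\ell_j:=j+2\log N(\epsilon_j)$ and $t_j:=\min\{1,\sqrt{\ell_j/n_0}\}$.

(c) For each $\phi$ and each $i\in\mathbb Z^{q+2}$, the head
$$n^{-2}\Big(i_1g_A+i_2\alpha_A+\sum_{j=1}^qi_{j+2}h_{\phi j}\Big),$$
with its coefficient $u$ truncated to $u1\{|u|\le1\}$. Its weight is $(3M)^{-1}\prod_j(3+|i_j|)^{-2}$.

Each group has total weight at most $1/3$, and every test has $|h|_\infty\le2B$. For the rest of this appendix we work on the event of Lemma 1.

### B.2 Proof of Theorem 1

Write $\rho:=r(n_0)\log(e/\delta)$.

*Step 1: from the tests to the class.* A test in group (b) has $|\cdot|_\infty\le t_j$. If $t_j<1$, Lemma 1 bounds its residual means by $Ct_j^2\log(e/\delta)$. If $t_j=1$, (12) gives the same bound. Undoing the scaling,
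$$
|QR(\pi_jh-\pi_{j-1}h)|\le C\epsilon_j\sqrt{\ell_j/n_0}\,\log(e/\delta).
$$
These increments sum uniformly to $h-\pi_0h$, and $\sum_j\epsilon_j\sqrt{\ell_j}\le C\int_0^\epsilon\sqrt{\log2N(t)}\,dt$. Hence $|QR(h-\pi_0h)|\le C\rho$.

Let $f$ be $h-g_A$ or $h-\alpha_A$, and let $f_0$ be the corresponding test in group (a). Then $|f-f_0|_\infty\le\epsilon$, so $Qf_0^2\le2Qf^2+2\epsilon^2$. Lemma 1 for $f_0$ now gives
$$
|QR(f)|\le\tfrac14Qf^2+C\rho,\qquad Q|u_f|^2\le C(Qf^2+\rho).\tag{14}
$$

*Step 2: the loss and the score.* Put $f:=g-g_A$, $f':=\alpha-\alpha_A$, and $S:=Qf^2+Qf'^2$. Let $\mathcal E:=\mathcal J_Q(g,\alpha)-\mathcal J_Q(g_A,\alpha_A)$. Expanding,
$$
\mathcal E=S-2QR_Y(f)-2QR_\alpha(f'),
$$
$$
\psi(g,\alpha)-\psi(g_A,\alpha_A)=R_\alpha(f)+R_Y(f')-ff'.
$$
By (14), the first identity gives $S\le2\mathcal E+C\rho$. The second bounds the left side of (6) by $\tfrac14S+\tfrac12S+C\rho\le\tfrac32\mathcal E+C\rho$. ∎

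For later use, (14) and the bound on $S$ also give
$$
Q|u_f|^2+Q|u_{f'}|^2+|QR_Y(f)|+|QR_\alpha(f')|\le C(\max\{\mathcal E,0\}+\rho).\tag{15}
$$

### B.3 Proof of Theorem 2

All the quantities in the theorem are bounded by $C$, so we may assume $\omega\le1$. Note that $\omega\ge1/n$. Fix $\phi$.

*Step 1: residual means on $\mathcal H_\phi^+$.* Take $h\in\mathcal H_\phi^+$ with $\|h\|^2=\omega$, and write
$$
h=h_0+(v_1\zeta_1+v_2\zeta_2)b_1(D)/n,\qquad h_0=v_1g_A+v_2\alpha_A+\sum_j\beta_jh_{\phi j}.
$$
We may take $\beta$ orthogonal to the null space of the Gram matrix, because by (3) a null combination has coefficient zero almost surely. Independence of the signs gives
$$PR(h)=PR(h_0),\qquad\|h\|^2\ge\|h_0\|^2+\kappa|v|^2/n^2.$$
Thus $|v|\le Cn$. It follows that $\|\sum_j\beta_jh_{\phi j}\|\le Cn$, and so $|\beta|\le Cn/\sqrt\lambda$.

Round $(v,\beta)$ to multiples of $n^{-2}$, and call the resulting head $h_1$. Since $q\le n$, we have $|h_1-h_0|_\infty\le C/n$, and hence $\|h_1\|^2\le C\omega$. The truncation $h_2$ of $h_1$ is a test in group (c). Its integers are at most $Cn^3/\sqrt\lambda$ in size, so $\log(e/w_{h_2})\le C\Lambda$. Since $\|h_2\|\le\|h_1\|$, Lemma 1 gives $|PR(h_2)|\le C\omega$.

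By (12) and (3),
$$
|PR(h_1-h_2)|\le\frac2\kappa P\big[|u_{h_1}|1\{|u_{h_1}|>1\}\big]\le\frac2\kappa P|u_{h_1}|^2\le C\omega,
$$
and $|PR(h_0-h_1)|\le C/n$. Therefore $|PR(h)|\le C\omega$. By homogeneity,
$$
|PR(h)|\le C\sqrt\omega\,\|h\|\qquad\text{for all }h\in\mathcal H_\phi^+.\tag{16}
$$

*Step 2: the drift is a product.* Let $\Pi$ project on $\mathcal H_\phi^+$, and put $e_g:=g^\star-g_A$ and $e_\alpha:=\alpha^\star-\alpha_A$. Then (16) says that $\|\Pi e_g\|$ and $\|\Pi e_\alpha\|$ are at most $C\sqrt\omega$.

Each anchor is within $1/n$ of $\mathcal H_\phi^+$. So $g^\star-g_\phi^+$ is within $1/n$ of $(I-\Pi)e_g$, and likewise for $\alpha$. Orthogonality of the projection gives $\theta_\phi^+=P\psi(g_\phi^+,\alpha_\phi^+)$. By (4),
$$
\theta^\star-\theta_\phi^+=\langle g^\star-g_\phi^+,\alpha^\star-\alpha_\phi^+\rangle=\langle e_g,e_\alpha\rangle-\langle\Pi e_g,\Pi e_\alpha\rangle+O(1/n).
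$$
The first term on the right is $\theta^\star-\theta_A$, and the second is at most $C\omega$ in size. This proves (7).

In the same way, $\|e_g\|^2\le\|g^\star-g_\phi^+\|^2+C\omega$, and likewise for $\alpha$. Since $\mathcal H_\phi\subseteq\mathcal H_\phi^+$, the anchored projection errors are no larger than the unanchored ones. This gives (8). Cauchy–Schwarz in the last display, together with (7), gives (9). ∎

## Appendix C. Inference

### C.1 Proof of Theorem 3

Write $\psi_A:=\psi(g_A,\alpha_A)$. Since $\delta$ is arbitrary, Theorem 1 and (10) give $\hat\theta=\mathbb P_1\psi_A+o_{\mathrm P}(n^{-1/2})$. On bounded sets the score is Lipschitz in the two coefficient vectors. By (15), $\mathbb P_1\{\psi(\hat g,\hat\alpha)-\psi_A\}^2=o_{\mathrm P}(1)$. So $\hat\sigma$ differs from the sample standard deviation of $\psi_A$ by $o_{\mathrm P}(1)$.

Given the pilot stage, the values of $\psi_A$ on $\mathcal S_1$ are i.i.d. and bounded by $C$. Since $\Sigma\preceq I$, (3) gives
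$$
\operatorname{Var}\psi_A\ge P[\alpha_A^2\operatorname{Var}(Y\mid D,Z)]\ge\kappa^2P|\Sigma^{-1}\mu|^2\ge\kappa^3 .
$$
The Berry–Esseen theorem, and Chebyshev's inequality for the sample variance, therefore apply uniformly over pilots. This proves the normal limit. By (7) and (10), $\max_\phi|\theta_\phi^+-\theta_A|=o_{\mathrm P}(n^{-1/2})$, which proves simultaneous coverage. ∎

### C.2 Proof of Corollary 1

(i) By (9), $\theta^\star-\theta_A=o_{\mathrm P}(n^{-1/2})$, which gives coverage. Under the further conditions, (8), (3), and the Lipschitz property give $\|\psi_A-\psi(g^\star,\alpha^\star)\|=o_{\mathrm P}(1)$. By conditional Chebyshev,
$$\hat\theta-\theta^\star=(\mathbb P_1-P)\psi(g^\star,\alpha^\star)+o_{\mathrm P}(n^{-1/2}).$$
When $n_0=o(n)$, replacing $\mathbb P_1$ by the full-sample average changes this by $o_{\mathrm P}(n^{-1/2})$.

(ii) Put $V_\star:=P(Y-g^\star)^2$. By (3),
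$$
V_Y:=P(Y-g_A)^2=V_\star+\|e_g\|^2,\qquad V_\alpha:=P[2m(O,\alpha_A)-\alpha_A^2]=\|\alpha^\star\|^2-\|e_\alpha\|^2 .
$$
By Pythagoras, the two hypotheses read
$$(1-\bar C_Y^2)\|g^\star-g_\phi\|^2\le\bar C_Y^2V_\star,\qquad(1+\bar C_D^2)\|\alpha^\star-\alpha_{\phi'}\|^2\le\bar C_D^2\|\alpha^\star\|^2.$$
By (8), they hold for $e_g$ and $e_\alpha$ up to $o_{\mathrm P}(n^{-1/2})$. Rearranging,
$$
\|e_g\|^2\le\bar C_Y^2V_Y+o_{\mathrm P}(n^{-1/2}),\qquad\|e_\alpha\|^2\le\bar C_D^2V_\alpha+o_{\mathrm P}(n^{-1/2}).
$$
We have $V_Y\ge\kappa$. Since $\|\alpha^\star\|^2\ge P|\mu|^2\ge\kappa$, we also have $V_\alpha\ge\kappa/(1+\bar C_D^2)-o_{\mathrm P}(1)$. Taking square roots and using (4),
$$
|\theta^\star-\theta_A|\le\bar C_Y\bar C_D\sqrt{V_YV_\alpha}+o_{\mathrm P}(n^{-1/2}).\tag{17}
$$

Now replace $(\hat g,\hat\alpha)$ by the anchors in the three sample means that define $\hat\theta^\pm$. By Theorem 1 and (15), each mean changes by $o_{\mathrm P}(n^{-1/2})$, and each summand changes by $o_{\mathrm P}(1)$ in $L^2(\mathbb P_1)$. At the anchors, the summands are bounded and conditionally i.i.d., with means $\theta_A$, $V_Y$, and $V_\alpha$. The delta method and the Berry–Esseen theorem give
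$$\sqrt{n_1}\,\big(\hat\theta^\pm-\theta_A\mp\bar C_Y\bar C_D\sqrt{V_YV_\alpha}\big)/\hat s_\pm\Rightarrow N(0,1).$$
Combine this with (17). ∎

### C.3 Proof of Proposition 1

Take $b(d)=(1-d,d)$ and $\mu=(-1,1)/\sqrt2$, and put $S:=2D-1$. Under $P_0$, let $Y$, $S$, and the coordinates $Z_1,\dots,Z_M$ of $Z$ be independent random signs. Let $P_j$ have density
$$L_j:=1+\epsilon Z_j(S+Y)$$
with respect to $P_0$, where $\epsilon^2:=\min\{1/16,(\log M)/(4n)\}$. Representation $j$ consists of the heads $1-D$, $D$, and $Z_j/\sqrt2$.

Under $P_j$, the propensity score is $(1+\epsilon Z_j)/2$, and
$$
g^\star=\frac{\epsilon Z_j}{1+\epsilon Z_jS}=\frac{\epsilon Z_j-\epsilon^2S}{1-\epsilon^2}.
$$
The propensity score lies in $[3/8,5/8]$, $|g^\star|\le1/3$, and the Gram eigenvalues are at least $(1-\epsilon)/2$. So the stated conditions hold.

Since $g^\star\in\mathcal H_j$, every enlargement of $\mathcal H_j$ has target $\tau:=-\sqrt2\epsilon^2/(1-\epsilon^2)$ under $P_j$. Under $P_0$ every target is zero.

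We have $P_0[L_jL_l]=1+2\epsilon^21\{j=l\}$. The chi-square divergence of $M^{-1}\sum_jP_j^n$ from $P_0^n$ is therefore
$$\{(1+2\epsilon^2)^n-1\}/M\le M^{-1/2},$$
and their total variation distance is at most $M^{-1/4}/2$. The interval contains $\tau$ with probability at least $1-\gamma$ under the mixture. Hence, under $P_0$, it contains both $0$ and $\tau$ with probability at least $1-2\gamma-M^{-1/4}/2$. Finally, $|\tau|\ge\epsilon^2$. ∎

## Appendix D. Least squares

### D.1 A deterministic forecast

A *feature rule* supplies at step $i$ a vector $f_i(a)$ of fixed dimension. The vector may depend on the past, and it is continuous in the candidate anchor $a\in[0,1]^2$. Its realized matrix $F$ has rows $f_i(A_i)^\top$.

**Lemma 2** (Residual bounds for every data set). *For any $N$ feature rules there is a deterministic sequential $A$ such that, for every $V$, every rule, each column $E$ of $V-A$, and every $\beta$,*
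$$
(E^\top F\beta)^2\le\Big\{\tfrac12\log(2eN)+\tfrac14\log\det(I+F^\top F)\Big\}\,\big(|F\beta|^2+|\beta|^2\big).
$$

*Proof.* Let $W_t$ be the average, over the $N$ rules and the two columns, of
$$
\int\exp\Big\{\sum_{i\le t}\Big(E_i\,\beta^\top f_i(A_i)-\tfrac18(\beta^\top f_i(A_i))^2\Big)\Big\}\,d\Gamma(\beta),
$$
where $\Gamma$ is the centered Gaussian law with covariance $4I$. Then $W_0=1$.

Given the past, regard $W_t$ as a function of the candidate $a$ and of row $t$ of the data, $y\in[0,1]^2$. It has the form $U_1(a,y_1)+U_2(a,y_2)$, where $U_l$ is continuous in $a$ and convex in $y_l$. Hoeffding's lemma for a Bernoulli variable with mean $a_l$ gives
$$
\sum_l\{(1-a_l)U_l(a,0)+a_lU_l(a,1)\}\le W_{t-1}.
$$
Put $d_l(a):=U_l(a,1)-U_l(a,0)$. By Brouwer's theorem, some $a$ equals the projection of $a+d(a)$ on $[0,1]^2$. At this point, $d_l(a)(y_l-a_l)\le0$ for all $y_l\in[0,1]$. By convexity,
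$$
U_l(a,y_l)\le(1-a_l)U_l(a,0)+a_lU_l(a,1)+d_l(a)(y_l-a_l).
$$
So this $a$ gives $W_t\le W_{t-1}$ for every $y$.

Let $A_t$ be any point with the weaker property that $W_t\le(1+1/n)W_{t-1}$ for every $y$. Then $W_n\le e$, so each of the $2N$ integrals is at most $2eN$. At $t=n$ the integral equals
$$
\det(I+F^\top F)^{-1/2}\exp\{2E^\top F(I+F^\top F)^{-1}F^\top E\}.
$$
Take logarithms and apply Cauchy–Schwarz. ∎

### D.2 Proof of Theorem 4

*Step 1: a reduction.* Suppose that, for both columns $E$ of $V-A$ and all $u=Av+X_\phi\beta$,
$$
(E^\top u)^2\le\Lambda'(|u|^2+|v|^2).\tag{18}
$$
In the appended data, $V-A$ gains the rows $-I_2$ and $u$ gains the entries $v$. So each appended column of $V-A$ has a projection on the controls of squared length at most $(\sqrt{\Lambda'}+1)^2\le2\Lambda'+2$.

The columns of $A$ are among the controls, so $V$ and $V-A$ have the same residuals. Hence $H:=G-G^\phi$ is the Gram matrix of those two projections, and its entries are at most $2\Lambda'+2$ in absolute value. Inequality (11), with $2\Lambda'+2$ or any larger number below $G_{22}$ as $\Lambda_0$, follows from
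$$\hat\theta_\phi-\hat\theta_A=\frac{\hat\theta_AH_{22}-H_{12}}{G_{22}-H_{22}}.$$

*Step 2: the rules.* Let the columns of $O_\phi$ be an orthonormal basis of the range of $X_\phi$. Apply Lemma 2 to the $M$ rules $F=[A,\sqrt{2n+1}\,O_\phi]$. Write $u=Av+\sqrt{2n+1}\,O_\phi\beta'$. Then
$$\sqrt{2n+1}\,|\beta'|\le|u|+\sqrt{2n}\,|v|,$$
so $|\beta'|^2\le|u|^2+|v|^2$ by Cauchy–Schwarz. Hadamard's inequality gives $\log\det(I+F^\top F)\le(q+2)\log(2n+2)$. Thus (18) holds with
$$\Lambda'=\log(2eM)+\tfrac12(q+2)\log(2n+2),$$
and $2\Lambda'+2\le\Lambda_0$. ∎

### D.3 Proof of Theorem 5

Testing single columns is not enough, because a combination of the anchors may be close to a sparse combination of columns. We find such relations in each block by greedy selection, in the manner of [22], and test them in the next block.

*Step 1: greedy selection.* After block $l<K$, start from the empty set $S$ of columns. Let $\Pi_S$ project on those columns of $X_{(l)}$, and put
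$$
\Omega:=A_{(l)}^\top(I-\Pi_S)A_{(l)}+I_2/n,\qquad c_j:=A_{(l)}^\top(I-\Pi_S)X_{(l),j},
$$
where $X_{(l),j}$ is column $j$. While some $j$ has $c_j^\top\Omega^{-1}c_j>\kappa N_l/(4s)$, add it to $S$.

Adding $j$ subtracts $c_jc_j^\top/|(I-\Pi_S)X_{(l),j}|^2$ from $\Omega$. The denominator is at most $N_l$, so $\det\Omega$ is multiplied by at most $1-\kappa/(4s)$. Since $n^{-2}\le\det\Omega\le(n+1)^2$, the process stops with $|S|\le s'-s$.

Let $B_l\in\mathbb R^{p\times2}$ hold the least-squares coefficients of $A_{(l)}$ on the columns in $S$. By Assumption 2, each column of $B_l$ has norm at most $\kappa^{-1/2}$.

*Step 2: what the selection controls.* Fix $u=Av+X\beta$, where $\beta$ has at most $s$ nonzero entries. Put
$$\beta_l:=B_lv+\beta,\qquad e:=(I-\Pi_S)A_{(l)}v.$$
Then $\beta_l$ has at most $s'$ nonzero entries, and $u_{(l)}=e+X_{(l)}\beta_l$.

We have $e^\top X_{(l),j}=v^\top c_j$, which vanishes for $j\in S$. For the other columns, the stopping rule gives
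$$(v^\top c_j)^2\le\frac{\kappa N_l}{4s}\,\big(|e|^2+|v|^2/n\big).$$
At most $s$ nonzero entries of $\beta_l$ lie outside $S$. By Cauchy–Schwarz and Assumption 2,
$$
|e^\top X_{(l)}\beta_l|\le\tfrac12\,|X_{(l)}\beta_l|\,\big(|e|^2+|v|^2/n\big)^{1/2}.
$$
Expanding $|u_{(l)}|^2$ now gives $|u_{(l)}|^2\ge\tfrac12|X_{(l)}\beta_l|^2-|v|^2/(2n)$. Hence
$$
\kappa N_l|\beta_l|^2\le2|u_{(l)}|^2+|v|^2/n.\tag{19}
$$

*Step 3: the rules.* For each $l<K$, use $p+1$ rules that vanish outside $I_{l+1}$: each single column of $X$, and the two-column matrix $\sqrt n(A-XB_l)$. All their columns have squared norm at most $Cn^2$. The factor in braces in Lemma 2 is therefore at most $C\log(np)$.

On $I_{l+1}$ we have $u=(A-XB_l)v+X\beta_l$. The first part has norm at most $|u_{(l+1)}|+\sqrt{N_l/\kappa}\,|\beta_l|$. Apply Lemma 2 to it with coefficient $v/\sqrt n$. Apply Lemma 2 to the second part column by column, using $\sum_j|\beta_{lj}|\le\sqrt{s'}|\beta_l|$. With (19), we obtain
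$$
|E_{(l+1)}^\top u_{(l+1)}|\le C\sqrt{s'\log(np)}\,\big(|u_{(l)}|^2+|u_{(l+1)}|^2+|v|^2/n\big)^{1/2}.
$$
The first block contributes at most $\sqrt{N_0}\,|u|$. Sum over the $K\le\log_2n$ later blocks and apply Cauchy–Schwarz. This gives (18) with
$$\Lambda'=C\{N_0+Ks'\log(np)\},$$
and the reduction in D.2 gives the bound.

*Step 4: running time.* The greedy steps take polynomial time. The quantity $W_t$ is an average of $2K(p+1)$ Gaussian integrals of dimension at most two, each available in closed form. By convexity in $y$, the condition $W_t\le(1+1/n)W_{t-1}$ needs checking only at the four corners of $[0,1]^2$.

The ratio $W_t/W_{t-1}$ is an average of terms $\exp\{x(y_l-a_l)-x^2/8\}$, where $x=\beta^\top f_t(a)$. The average is over Gaussian laws for $\beta$ with covariance at most $4I$ and means bounded by a polynomial in $n$. Each term has bounded derivatives in $x$ and $a_l$, and $f_t$ is $\sqrt n$-Lipschitz in $a$. The ratio is thus Lipschitz in $a$, with a constant polynomial in $n$. It is at most one at the fixed point found in Lemma 2. So a grid of polynomial size in $[0,1]^2$ contains an admissible $A_t$, and a search of the grid finds it. ∎
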